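# The Price of Unknown Clusters in Collaborative Filtering Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In the collaborative filtering bandit model of Li, Karatzoglou and Gentile, each of $d$ items splits $n$ users into at most $m$ clusters with $\gamma$-separated payoffs, and at most $g$ distinct partitions occur. Their regret bound omits terms independent of the horizon $T$, and with them the cost of discovering the partitions. We study this cost for featureless items, uniformly random users and a fully available catalog. When $2\le m\le g$, $8gm\le n\le d$ and $\gamma\le\min\{\frac1{16m},\sqrt{g/d},\frac n{md}\}$, we show that the minimax regret is

$$\min\Big\{T,\ \ \sqrt{gmdT},\ \ \sqrt{gdT}+\frac{gn}{\gamma^2},\ \ \sqrt{mdT}+\frac{nd}{\gamma}\Big\}$$

at every horizon, up to logarithmic factors and a factor $e^{O(\sqrt{\ln m})}$. The lower bound hides clusters along the induced matchings of a Ruzsa–Szemerédi graph. A new algorithm attains the third term.

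## 1. Introduction

A recommender system learns faster when it can share feedback among similar users. Which users are similar often depends on the content: two listeners may agree about jazz and disagree about opera. Li, Karatzoglou and Gentile [12] model this by letting each item induce its own partition of the users, and by grouping the items that induce the same partition.

If the partitions are known, regret $\tilde O(\sqrt{mdT})$ is achievable. The analysis of the COFIBA algorithm in [12] essentially recovers the known-partition rate as $T$ grows. It does so by waiting until every user's profile has been estimated to the accuracy of the gap $\gamma$, and it omits the cost of this wait. The number $g$ of item clusters affects that bound only indirectly. One would hope that a small $g$ shortens the wait, since a partition learned on one item can be reused on many others.

In this paper we ask how far this hope is justified. We work with featureless items, uniformly random users, a fully available catalog, and the size conditions (1) below. We find two obstacles.

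First, a guarantee whose leading term is well below $\sqrt{gdT}$ needs an additive term of order $nd/\gamma$. This is the cost of examining every user–item pair, so here item clustering saves nothing.

Second, suppose that $m\le g$, $n\le d$, and the gap is small in the sense of Theorem 1. Then even improving on $\sqrt{gmdT}$, which requires no gap at all, costs an additive $\min\{gn/\gamma^2,\,nd/\gamma\}$, up to $m^{o(1)}$ factors. The square on $\gamma$ is unusual. Resolving a difference $\gamma$ between near-optimal items takes $1/\gamma^2$ samples, but costs only $1/\gamma$ in regret. In our instances, the samples that carry information from one item to another are all very poor recommendations.

In the same regime, we show that these are the only two obstacles. The minimax regret passes through three different $\sqrt T$ rates, separated by two plateaus, whenever $\gamma$ is also well above $g/d$.

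## 2. Learning Model

Let $\mathcal U=\{1,\dots,n\}$ be the users and $\mathcal I=\{1,\dots,d\}$ the items. In round $t$, a user $i_t$ is drawn uniformly and independently of the past. The learner serves an item $h_t\in\mathcal I$ and observes a payoff $a_t\in[-1,1]$ with conditional mean $u_{i_t,h_t}$. With $u_i^*=\max_hu_{i,h}$, the regret of the round is $r_t=u^*_{i_t}-u_{i_t,h_t}$.

Item $h$ induces the partition $P(h)$ of $\mathcal U$ into clusters on which $u_{\cdot,h}$ is constant. An instance is *admissible* if:

- each $P(h)$ has at most $m$ clusters;
- $|u_{i,h}-u_{i',h}|\ge\gamma$ whenever $i$ and $i'$ lie in different clusters of $P(h)$;
- there are at most $g$ distinct partitions $P(h)$.

The minimax regret $R_T^*$ is the infimum over learners of the supremum of $\mathbb E\sum_{t\le T}r_t$ over admissible instances. The learner may know $n,d,m,g,\gamma$ and $T$. Our theorems assume

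$$g,m\ge2,\qquad \min\{n,d\}\ge8gm,\qquad 0<\gamma\le\frac1{16m}. \tag{1}$$

The last condition is needed, up to a constant, for $m$ separated values to fit into $[-1,1]$.

This is the one-hot setting analyzed in [12], with complete item lists. There, each list consists of $c$ independent draws from $\mathcal I$. With $c\ge3d\ln(dT)$ uniform draws, all $T$ lists are complete except with probability at most $1/T$. Our lower bounds therefore apply to that setting, up to an additive constant.

We write $\gtrsim$ and $\asymp$ for relations that hold up to absolute constants. The notation $\tilde O$ hides powers of $\ln(ndT)$.

## 3. Related Work

Online clustering of bandits with a single partition was introduced in [8], and its additive clustering cost was improved in [13]. In [7], the authors treat item-dependent partitions with features, and obtain an additive term proportional to $n^2/\gamma^2$. These are upper bounds. With known partitions, the problem is a case of cross-learning, for which [4] gives $\tilde O(\sqrt{mdT})$.

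The closest minimax results concern a single partition into $m$ clusters, with no gap [11, 14, 16]. In [11], the authors give a lower bound of order $\sqrt{m(n+d)T}$, which was recently matched up to logarithms in [14]. These rates involve neither $g$ nor $\gamma$, and the common refinement of our partitions may have $m^g$ clusters. Our Theorem 3(a) adapts the screening method of [11, 14], and we claim no new idea for it. Theorem 3(c) is the usual cluster-then-pool argument, as in [7, 12].

Lower bounds with both user and item clusters appear in [2, 6], for models in which recommendations cannot be repeated. In [10], the authors bound the number of samples needed to find a hidden group and a feature that reveals it. All samples have the same cost there, whereas our construction depends on their unequal costs.

We use the graphs of Ruzsa and Szemerédi [17], built from Behrend's sets [5]. They are a familiar way to hide a matching in streaming lower bounds [9], but we know of no earlier use in a regret lower bound. Our change of measure follows [3]. Our algorithm borrows square-loss elimination from [1], and the test of a model against its own promises from [15].

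## 4. The Construction

Let $H$ be a bipartite graph with $M$ vertices on each side, whose edges are partitioned into $q$ induced matchings of $\rho$ edges each. *Induced* means that $(j,k')\notin H$ whenever $(j,k)$ and $(j',k')$ are distinct edges of the same matching.

Let $w$ and $v$ be positive integers, and let $\Delta\le1/8$ be a positive odd multiple of $\gamma$. Set $N_1=\lfloor n/(Mv)\rfloor$ and $N_2=\lfloor(d-1)/M\rfloor$. We require

$$M+\rho\le m,\qquad wq\le g-1,\qquad N_1\ge2g,\qquad N_2\ge4g. \tag{2}$$

**Background.** Split the users into $M$ *communities*, each containing $N_1$ disjoint *blocks* of $v$ users. Leftover users join the first community and belong to no block. Choose $M$ disjoint *families* of $N_2$ items. The remaining items, of which there is at least one, are *safe*. A user in community $j$ has mean payoff

$$\begin{cases}4\gamma j&\text{on safe items},\\ 4\gamma j-\Delta&\text{on family }k\text{, if }(j,k)\in H,\\ 4\gamma j-1/2&\text{on family }k\text{, if }(j,k)\notin H.\end{cases}$$

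**Hidden clusters.** Take $w$ copies of each matching, and call each copy a *type*. A *target* is a pair $x=(\tau,(j,k))$, where $\tau$ is a type and $(j,k)$ is one of its edges. There are $X=wq\rho$ targets, and fewer than $g$ of them meet any one vertex.

Give $x$ a block $S_x$ of community $j$ and an item $h_x$ of family $k$. The assignment is uniformly random, subject to distinct targets receiving distinct blocks and distinct items. Independently, make each target *active* with probability $1/2$.

For all active $x,x'$ of the same type, raise the mean of $h_{x'}$ on $S_x$ by $2\Delta$ if $x=x'$, and by $\gamma$ otherwise. Payoffs are independent $\pm1$ variables with the resulting means.

The users of an active block $S_x$ want the item $h_x$. The learner can look for this pair directly, at cost $\Delta$ per sample, among about $N_1N_2$ possibilities. It can also use another target $x'$ of the same type, since $h_{x'}$ reveals $S_x$ and $S_{x'}$ reveals $h_x$. These searches are much shorter. But the matching is induced, so each of their samples costs a constant.

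**Lemma 1.** *Every instance so obtained is admissible, with means in $[-1/2,1/2]$.*

*Proof.* By (1) and (2), $4\gamma j\le1/4$ and $\gamma\le1/32$. This gives the range. Safe items induce the partition into communities, with gap at least $4\gamma$.

Any other item has high values $4\gamma j\pm\Delta\ge-1/8$, and low values $4\gamma j-1/2$ or $4\gamma j-1/2+\gamma$. The low values are at most $-1/4+\gamma$. Since $2\Delta\equiv2\gamma\pmod{4\gamma}$, all these values are pairwise at least $\gamma$ apart.

Each community contains at most one block of each type. Hence the items of the active targets of type $\tau$ all induce one partition: the communities, with the active blocks of type $\tau$ split off. It has at most $M+\rho\le m$ clusters. All other items induce the partition into communities. There are at most $wq+1\le g$ partitions in total. ∎

## 5. The Algorithm

We now describe the algorithm behind the term $\sqrt{gdT}+gn/\gamma^2$. Let $\lambda=C_0\ln(ndT)$ for a large constant $C_0$, and set

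$$\mathrm{CB}(s)=\sqrt{\frac{\lambda}{s+1}},\qquad \ell_\Delta=\Big\lceil\frac{4\lambda}{\Delta^2}\Big\rceil,\qquad L=\ell_{\gamma/2}.$$

Then $2\,\mathrm{CB}(\ell_\Delta)<\Delta$ and $\sum_{s=0}^{N-1}\mathrm{CB}(s)\le2\sqrt{\lambda N}$. Empty averages are zero.

A *pass* on item $h$ serves $h$ for $2nL$ rounds. It then groups the users whose first $L$ payoffs have averages within $\gamma/2$ of each other. With high probability this recovers $P(h)$, but we can afford only about $g$ passes.

The algorithm therefore keeps a set $\mathcal P$ of *known* partitions, and for each item $h$ a set $\mathcal P_h\subseteq\mathcal P$ of *candidates*. Most rounds are *index rounds*, in which it acts optimistically over the candidates.

For a user $i$ and a candidate $P\in\mathcal P_h$, consider the earlier index rounds in which $h$ was served to the $P$-cluster of $i$. Let $\hat u_t(h,P,i)$ be their average payoff, and let $b_t(h,P,i)=\mathrm{CB}(N)$, where $N$ is their number. Define

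$$U_t(i)=\max_{h\in\mathcal I,\ P\in\mathcal P_h}\big(\hat u_t(h,P,i)+b_t(h,P,i)\big).$$

Let $V_t(i)$ be the minimum of $U_s(i)$ over the rounds $s\le t$ since the last pass.

Finally, let $\mathrm{loss}(h,P)$ be the minimum of $\sum_s(a_s-f(i_s))^2$, where the sum runs over the earlier index rounds serving $h$. The minimum is over functions $f:\mathcal U\to[-1,1]$ that are constant on the clusters of $P$ and $\gamma$-separated between them.

An item whose partition is unknown may be underestimated and never served. To detect this, the algorithm runs *audits*, which serve a random item repeatedly to one user. Figure 1 gives the details.

---

**Parameters.** $\varepsilon=\sqrt{g(n+d)/T}$ and $W=\lambda(\sqrt{mdT}+gmd/\gamma)$. The *scales* are the powers of two in $[\varepsilon,1]$, and $J$ is their number.

**Init.** $\mathcal P$ and all $\mathcal P_h$ are empty.

**Schedule.** Each scale $\Delta$ divides the time since the last pass into *epochs* of $2nJ\ell_\Delta$ rounds. Each user's visits are assigned cyclically to the $J$ scales.

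**After each pass.** If the partition found is new, add it to $\mathcal P$ and to every $\mathcal P_h$. In either case, cancel all audits and restart all epochs.

**In each round $t$ outside a pass:**

1. For every $h$, remove from $\mathcal P_h$ each $P$ with $\mathrm{loss}(h,P)>\min_{P'\in\mathcal P}\mathrm{loss}(h,P')+m\lambda$. If some $\mathcal P_h$ is empty, run a pass on $h$ and repeat this step.
2. For every scale $\Delta$ whose epoch begins now, each user $i$ independently opens an audit with probability $\varepsilon/\Delta$. The audit has a uniformly random item and the threshold $V_t(i)$.
3. Receive $i_t$. If $i_t$ has an open audit at the scale of this visit, serve its item. Let $\bar a$ be the average of the audit's $s$ payoffs so far.
   - If $\bar a-\mathrm{CB}(s)$ exceeds the threshold, run a pass on the item.
   - Otherwise, close the audit if $\bar a+\mathrm{CB}(s)$ is below the threshold or $s=\ell_\Delta$.
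4. If there is no such audit, this is an index round. Choose $(h,P)$ attaining $U_t(i_t)=\hat u_t+b_t$, and serve $h$.
   - Remove $P$ from $\mathcal P_h$ if $\sum_s(\hat u_s-b_s-a_s)>\sqrt{\lambda N}$. The sum is over the $N$ rounds so far that chose $(h,P)$.
   - With probability $gb_t/W\le 1$, run a pass on $h$. We call this a *spot check*.

**Figure 1:** The algorithm of Theorem 3(b).

---

## 6. Regret Analysis

Our main result is the following. Throughout, $C$ denotes an absolute constant.

**Theorem 1.** *Assume (1), $m\le g$, $n\le d$ and $\gamma\le\min\{\sqrt{g/d},\,n/(md)\}$. Let*

$$\Phi_T=\min\Big\{T,\ \sqrt{gmdT},\ \sqrt{gdT}+\frac{gn}{\gamma^2},\ \sqrt{mdT}+\frac{nd}{\gamma}\Big\}.$$

*Then for every $T\ge1$,*

$$e^{-C\sqrt{\ln m}}\,\Phi_T\ \le\ R_T^*\ \le\ \tilde O(\Phi_T).$$

It follows from two results that need only (1).

**Theorem 2.** *Assume (1), and let $\kappa=\min\{g,m\}$. For every $T\ge1$:*

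*(a)* $R_T^*\gtrsim\min\{T,\ \sqrt{gdT},\ nd/\gamma\}$;

*(b)* $\displaystyle R_T^*\ge e^{-C\sqrt{\ln\kappa}}\min\Big\{T,\ \sqrt{g\kappa dT},\ \frac{g\sqrt{\kappa T}}{\gamma},\ \frac{g\min\{n,d\}}{\gamma^2},\ \frac{nd}{\gamma}\Big\}$;

*(c)* $R_T^*\gtrsim\sqrt{mdT}$, *provided that* $T\ge md/\gamma^2$.

**Theorem 3.** *Assume (1). Then $R_T^*$ is at most each of:*

*(a)* $\tilde O\big(\sqrt{gm(n+d)T}\big)$;

*(b)* $\tilde O\big(\sqrt{(g(n+d)+md)T}+gn/\gamma^2+gmd/\gamma\big)$;

*(c)* $\tilde O\big(\sqrt{mdT}+nd/\gamma\big)$.

To see the shape of Theorem 1, suppose also that $\gamma\ge g/d$. Then $\Phi_T$ passes through six ranges.

| Horizon up to | Order of $\Phi_T$ |
|---|---|
| $gmd$ | $T$ |
| $gn^2/(md\gamma^4)$ | $\sqrt{gmdT}$ |
| $gn^2/(d\gamma^4)$ | $gn/\gamma^2$ |
| $n^2d/(g\gamma^2)$ | $\sqrt{gdT}$ |
| $n^2d/(m\gamma^2)$ | $nd/\gamma$ |
| $\infty$ | $\sqrt{mdT}$ |

All six are polynomially wide when, for instance, $d=n$, $g=n^{1/2}$, $m=n^{1/4}$ and $\gamma=n^{-1/3}$.

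Now consider a guarantee $\sqrt{AdT}+B$, with $A$ and $B$ independent of $T$. Evaluate Theorem 2(a) at $T\asymp n^2d/(g\gamma^2)$. It shows that either $A\gtrsim g$ or $B\gtrsim nd/\gamma$. So when $g$ is much larger than $m$, the additive term in Theorem 3(c) is optimal up to logarithms. This conclusion needs only (1), and it covers the case of many more users than items.

**Proof of Theorem 1.** The upper bound follows from Theorem 3, since $n\le d$, $m\le g$ and $gmd/\gamma\le gn/\gamma^2$. For the lower bound there are three cases.

- If $\sqrt{mdT}\ge nd/\gamma$, then $T\ge md/\gamma^2$ and $\Phi_T\le2\sqrt{mdT}$. Apply Theorem 2(c).
- If not, and $\sqrt{gdT}\ge gn/\gamma^2$, then $\Phi_T\le2\min\{T,\sqrt{gdT},nd/\gamma\}$. Apply Theorem 2(a).
- Otherwise, $\Phi_T\le2\min\{T,\sqrt{gmdT},gn/\gamma^2,nd/\gamma\}$. Apply Theorem 2(b), noting that $g\sqrt{mT}/\gamma\ge\sqrt{gmdT}$. ∎

### 6.1 Lower bounds

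**Lemma 2.** *Under (1) and (2), the expected regret $R$ of any learner on the random instance of Section 4 is at least $2^{-10}\min\{A_1,A_2,A_3\}$, where*

$$A_1=\frac{X\Delta vT}{n},\qquad A_2=\frac{q\rho N_1N_2}{\Delta},\qquad A_3=\frac{X\min\{N_1,N_2\}}{\gamma^2}.$$

*If $\rho=1$, then $A_3$ may be omitted.*

*Proof.* We may assume that the learner is deterministic. Call a block or an item *free* if no active target uses it.

Fix $x=(\tau,(j,k))$. Let $\omega$ record the other active targets, together with their blocks and items. Let $\mathbb P_x^0$ and $\mathbb P_x^1$ be the laws of $(\omega,S_x,h_x,\text{history})$ given that $x$ is inactive and active, respectively. The triple $(\omega,S_x,h_x)$ has the same law under both.

Under $\mathbb P^0_x$, the instance is determined by $\omega$. Given $\omega$, the block $S_x$, the item $h_x$ and the history are therefore independent. The block is uniform over the free blocks of community $j$, of which there are at least $N_1/2$. The item is uniform over the free items of family $k$, of which there are at least $N_2/2$.

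*Step 1: information.* Define three counts:

- $D_x$ counts the rounds serving a free item of family $k$ to a free block of community $j$.
- $F_x$ counts the rounds serving the item of an active target of type $\tau$ to community $j$.
- $G_x$ counts the rounds serving family $k$ to the block of an active target of type $\tau$.

Activating $x$ changes the means on $S_x\times\{h_x\}$ by $2\Delta$. For each other active $x'$ of type $\tau$, it changes those on $S_x\times\{h_{x'}\}$ and $S_{x'}\times\{h_x\}$ by $\gamma$. Nothing else changes.

Two $\pm1$ variables with means $y,y'\in[-1/2,1/2]$ have relative entropy at most $(y-y')^2/(1-y'^2)\le2(y-y')^2$. Apply the chain rule and average over $(S_x,h_x)$. This gives

$$\mathrm{KL}_x:=\mathrm{KL}(\mathbb P_x^0\,\|\,\mathbb P_x^1)\le\frac{32\Delta^2\,\mathbb E_x^0D_x}{N_1N_2}+\frac{4\gamma^2\,\mathbb E_x^0F_x}{N_1}+\frac{4\gamma^2\,\mathbb E_x^0G_x}{N_2}.$$

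*Step 2: its cost.* A round counted by $D_x$ has regret at least $\Delta$. It is counted by at most $w$ targets, namely those with edge $(j,k)$.

If $x$ is inactive, a round counted by $F_x$ or $G_x$ pairs a community and a family from two distinct edges of $\tau$. This pair is not in $H$, because the matching is induced. The round therefore has regret at least $1/2-\gamma\ge1/4$.

A round is counted by at most one $F_x$, since its item determines the type and its community then determines the edge. Symmetrically, it is counted by at most one $G_x$. Since $\mathbb E_x^0[Y]=2\,\mathbb E[Y\mathbf 1\{x\text{ inactive}\}]$, we get

$$\sum_x\mathbb E_x^0D_x\le\frac{2wR}{\Delta},\qquad\sum_x\mathbb E_x^0F_x\le8R,\qquad\sum_x\mathbb E_x^0G_x\le8R.$$

Hence $\frac1X\sum_x\mathrm{KL}_x\le64R\,(1/A_2+1/A_3)$. If $\rho=1$, then $F_x=G_x=0$ for inactive $x$, and the term $1/A_3$ is absent. The lemma follows if this average exceeds $1/8$, so suppose it does not.

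*Step 3: missed targets.* Let $\varphi_x$ be the fraction of pairs $(t,i)\in\{1,\dots,T\}\times S_x$ for which the learner, given its history before round $t$, would serve $h_x$ to $i$. By the independence noted above, $\mathbb E_x^0\varphi_x\le2/N_2\le1/4$. Pinsker's and Jensen's inequalities give

$$\frac1X\sum_x\mathbb E_x^1\varphi_x\le\frac14+\frac1X\sum_x\sqrt{\mathrm{KL}_x/2}\le\frac12.$$

When $x$ is active, $h_x$ beats every other item by at least $\Delta$ on $S_x$. The blocks are disjoint, so

$$R\ge\sum_x\frac12\cdot\frac{\Delta vT}{n}\,(1-\mathbb E_x^1\varphi_x)\ge\frac{A_1}4.\qquad∎$$

**Proof of Theorem 2.** For (a), let $H$ be a single edge, so that $M=q=\rho=1$.

For (b), we may assume $\kappa\ge4$, since otherwise (a) suffices. Let $q=\lfloor\kappa/4\rfloor$ and $M=3q$. By Behrend's theorem [5], there is a set $\Lambda\subseteq\{1,\dots,q\}$ of size $\rho\ge qe^{-C\sqrt{\ln q}}$ with no nontrivial three-term arithmetic progression. Following [17], let $H$ be the union of the matchings

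$$\{(y+\alpha,\ y+2\alpha):\alpha\in\Lambda\},\qquad y=1,\dots,q.$$

They are disjoint, because an edge determines $\alpha$ and $y$. They are also induced: if $(y+\alpha,y+2\alpha')\in H$ with $\alpha,\alpha'\in\Lambda$, then $2\alpha'-\alpha\in\Lambda$, which forces $\alpha=\alpha'$.

In both cases, take $w=\lfloor(g-1)/q\rfloor$, so that $wq\asymp g$. By (1), conditions (2) hold for every $v\le\bar v:=\lfloor n/(2gM)\rfloor$. Also $\bar v\ge4$ and $\bar v\asymp n/(gq)$.

Given $z\in[\gamma,\bar v/8]$, let $v=\lceil8z\rceil$. Let $\Delta$ be the largest odd multiple of $\gamma$ not exceeding $\min\{z,1/8\}$. Then $v\Delta\asymp z$ and $v\asymp\max\{1,z\}$. Lemmas 1 and 2 yield

$$R_T^*\gtrsim\frac\rho q\,\min\Big\{\frac{gqzT}{n},\ \frac{nd'}{z},\ \frac{g\min\{n,d\}}{\gamma^2}\Big\},\qquad d'=\min\Big\{d,\frac g{\gamma^2}\Big\}.$$

In case (a), the same bound holds with $d'=d$ and without the third term.

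The first two terms both equal $\sqrt{gqd'T}$ at $z_0=n\sqrt{d'/(gqT)}$. Let $z$ be the point of $[\gamma,\bar v/8]$ closest to $z_0$. If $z_0<\gamma$, the smaller of these two terms is $nd'/\gamma$. If $z_0>\bar v/8$, it is of order $T$. So it is always

$$\gtrsim\min\{T,\ \sqrt{gqd'T},\ nd'/\gamma\}.$$

This proves (a). It also proves (b), because $q\asymp\kappa$ and $nd'/\gamma\ge\min\{nd/\gamma,\,gn/\gamma^2\}$.

For (c), let $\theta=\frac18\sqrt{md/T}\le\gamma$. Split the users into $m$ communities of size at most $2n/m$. Give community $j$ the means $4\gamma j+\theta\mathbf 1\{h=h^{(j)}\}$, where the items $h^{(j)}$ are independent and uniform, and use $\pm1$ payoffs. This instance is admissible.

Compare it with the instance in which the bonus of community $j$ is removed. The relative entropy, as in Step 1, is at most $2\theta^2\cdot2T/(md)\le1/8$. As in Step 3, community $j$ then misses $h^{(j)}$ on at least half of its visits in expectation. The regret is at least $\theta T/2$. ∎

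**Remark.** We compare with $\sqrt{mdT}$ because unbalanced clusters need not improve this rate. In [12], the bound $\tilde O(\sqrt{dT})$ is stated for partitions made of one large cluster and $m-1$ singletons, with $m<\sqrt n$. For long lists, this cannot hold with an omitted term polynomial in $n$, $d$ and $1/\gamma$.

To see this, drop the size condition in (1), and take $m\ge3$, $g=2m$ and $n=g(m-1)$. Split the users into $g$ equal groups, and the items into $g$ equal classes of size at least 4. Class $k$ has mean $-1/2$ outside group $k$. For the $j$-th user of group $k$ it has mean $4\gamma j$, plus $\theta=\frac18\sqrt{(m-1)d/T}$ on one item chosen independently and uniformly for that user. The argument for (c), applied to each user, gives regret $\gtrsim\sqrt{mdT}\asymp n^{1/4}\sqrt{dT}$ for all $T\ge md/\gamma^2$.

### 6.2 Upper bounds

**Proof of Theorem 3(b).** We may assume $\varepsilon\le1$, since otherwise the bound is trivial. Write $\eta_t=a_t-u_{i_t,h_t}$. For $C_0$ large enough, the following hold together with probability at least $1-1/T$.

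**(E1)** Along each of the following sequences of rounds, and for every $s\ge1$, the first $s$ values of $\eta_t$ average to at most $\mathrm{CB}(s)$ in absolute value:

- a user's rounds in one pass or in one audit;
- the index rounds serving a given item to a given cluster of one of the instance's partitions;
- the index rounds choosing a given pair $(h,P)$.

**(E2)** For every integer $\ell\ge\lambda$, each user appears at least $\ell$ times in every window of $2n\ell$ rounds.

**(E3)** Let $h$ be any item, and let $f:\mathcal U\to[-1,1]$ be constant on the clusters of one of the instance's partitions. Summing over the index rounds serving $h$ up to any time,

$$\sum_s(a_s-f(i_s))^2-\sum_s\eta_s^2\ \ge\ \frac12\sum_s(f(i_s)-u_{i_s,h})^2-m\lambda.$$

Events (E1) and (E2) follow from the Azuma–Hoeffding and Chernoff inequalities, with a union bound over polynomially many cases.

For (E3), fix $f$ and put $\xi_s=f(i_s)-u_{i_s,h}$. By Hoeffding's lemma, $\exp\sum_s(\xi_s\eta_s/2-\xi_s^2/8)$ is a supermartingale. By Ville's inequality, (E3) holds for $f$ at all times, with $m\lambda/2$ in place of $m\lambda$, except with probability $e^{-m\lambda/8}$. Take a union bound over the items and the at most $g(2T+1)^m$ functions with values on the grid of spacing $1/T$. Rounding $f$ to this grid changes each side by $O(1)$.

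We end the run after the first round in which one of these events fails. This changes the expected regret by at most 2.

*Step 1: the true partition survives.* Suppose $P(h)$ is known. By (E3), every $P'\in\mathcal P$ satisfies

$$\mathrm{loss}(h,P')\ge\sum_s\eta_s^2-m\lambda\ge\mathrm{loss}(h,P(h))-m\lambda.$$

By (E1), the rounds choosing $(h,P(h))$ satisfy

$$\sum_s(\hat u_s-b_s-a_s)\le-\sum_s\eta_s\le\sqrt{\lambda N}.$$

So neither test removes $P(h)$ from $\mathcal P_h$. Since $\mathcal P$ is constant between passes, it follows that $V_t(i)\ge u_{i,h}$ for all $i$. Thus neither an empty candidate set nor an audit can trigger a pass on $h$.

By (E1) and (E2), each completed pass returns the correct partition. Hence at most $g$ passes are triggered on items whose partition is unknown. All other passes are spot checks.

*Step 2: confidence widths.* We claim that $\mathbb E\sum b_t=O(W)$, where the sum is over index rounds.

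First consider the rounds in which $P(h_t)$ is unknown. They trigger at most $g$ spot checks, each round doing so with probability $gb_t/W$. They therefore contribute at most $W$ in expectation.

For the other rounds, fix $(h,P)$. Let $t$ be the last round choosing $(h,P)$ while $P(h)$ is known, and let $f$ attain $\mathrm{loss}(h,P)$ at that time. Since $P$ has just passed the loss test, $\mathrm{loss}(h,P)\le\sum_s\eta_s^2+m\lambda$. Then (E3) gives

$$\sum_s(f(i_s)-u_{i_s,h})^2\le4m\lambda.$$

Let $Z$ consist of $t$ and the earlier index rounds serving $h$ with $|f(i_s)-u_{i_s,h}|\ge\gamma/2$. Then $|Z|\le1+16m\lambda/\gamma^2$.

For an index round $s\le t$ serving $h$, let $N_s$ count the earlier such rounds in the $P(h)$-cluster of $i_s$, and let $N_s'$ count those in its $P$-cluster. Let $z_s$ count the rounds of $Z$ in the $P(h)$-cluster of $i_s$.

Two of these rounds that lie outside $Z$ and in the same $P(h)$-cluster have $f$-values less than $\gamma$ apart. They therefore lie in the same $P$-cluster. Hence $N_s'\ge N_s-z_s$ for $s\notin Z$.

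Call $s$ *exceptional* if $s\in Z$ or $N_s<2z_s$. There are at most $3|Z|$ exceptional rounds. The counts $N'_s$ are distinct within each $P$-cluster. By Cauchy–Schwarz, the exceptional rounds choosing $(h,P)$ thus have total width at most

$$2\sqrt{3\lambda m|Z|}=O(\lambda m/\gamma).$$

Every other round $s\le t$ choosing $(h,P)$ has $b_s=\mathrm{CB}(N_s')\le\sqrt2\,\mathrm{CB}(N_s)$.

The counts $N_s$ do not depend on $P$, and the sum of $\mathrm{CB}(N_s)$ over all index rounds is at most $2\sqrt{\lambda mdT}$. There are at most $gd$ pairs $(h,P)$, so the claim follows.

Let $I$ be the number of passes plus one. Steps 1 and 2 give

$$\mathbb E I\le g+1+\frac gW\,\mathbb E\sum b_t=O(g).$$

The passes therefore cost $O(gnL)=\tilde O(gn/\gamma^2)$ in expected regret.

*Step 3: the remaining rounds.* Define the *shortfall* $\delta_t(i)=(u_i^*-V_t(i))_+\le2$. It is nondecreasing between passes. In an index round,

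$$r_t\le\delta_t(i_t)+2b_t+(\hat u_t-b_t-a_t)+\eta_t.$$

The noise terms sum to zero in expectation. By the removal rule in item 4 of Figure 1, the terms in parentheses sum to at most $\sqrt{\lambda N}+2$ for a pair $(h,P)$ chosen $N$ times. Their total is at most $\sqrt{\lambda gdT}+2gd$.

Now consider a round of an audit that has $s$ earlier payoffs. If $s\ge1$, the threshold is at most $u_{i_t,h_t}+2\,\mathrm{CB}(s)$, because the audit is still open. Hence

$$r_t\le\delta_t(i_t)+2\,\mathrm{CB}(s),$$

which also holds for $s=0$. Over one audit at scale $\Delta$, the second terms sum to at most $4\sqrt{\lambda\ell_\Delta}\le2\Delta\ell_\Delta$.

This scale has at most $T/(2nJ\ell_\Delta)+I$ epochs, and each opens $n\varepsilon/\Delta$ audits in conditional expectation. The second terms at this scale therefore have expected total at most

$$\varepsilon T/J+2n\varepsilon\ell_\Delta\,\mathbb EI=\tilde O(\varepsilon T+gn/\varepsilon)=\tilde O(\varepsilon T).$$

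*Step 4: the shortfall.* Let $K_t(\Delta)$ be the number of users with $\delta_t(i)\ge\Delta$. The function $\delta_t$ is fixed before $i_t$ is drawn. Summing over the rounds outside passes,

$$\mathbb E\sum_t\delta_t(i_t)\le2\varepsilon T+\sum_\Delta2\Delta\;\mathbb E\sum_t\frac{K_t(\Delta)}n. \tag{3}$$

Fix $\Delta$. Call one of its epochs *interrupted* if a pass is triggered, or the run ends, before the next epoch begins. At most $I$ epochs are interrupted.

Suppose an epoch begins with $K$ users of shortfall at least $\Delta$, and one of them opens an audit at this scale on its optimal item. By (E1), this audit cannot be closed early. By (E2), it receives $\ell_\Delta$ payoffs unless the epoch is interrupted first. At that point $\bar a-\mathrm{CB}(\ell_\Delta)>u_i^*-\Delta$, and $u_i^*-\Delta$ is at least the threshold. So a pass is triggered.

The conditional probability $p$ that the epoch is interrupted therefore satisfies

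$$p\ge1-\Big(1-\frac{\varepsilon}{\Delta d}\Big)^K\ge\frac12\min\Big\{1,\frac{K\varepsilon}{\Delta d}\Big\}.$$

Since $K\le n$, this gives $K\le2(n+\Delta d/\varepsilon)\,p$.

During an interrupted epoch, bound $K_t(\Delta)$ by $n$. During any other epoch, bound it by its value at the start of the next one. This gives

$$\mathbb E\sum_t\frac{K_t(\Delta)}n\le2J\ell_\Delta\Big(3n+\frac{2\Delta d}{\varepsilon}\Big)\mathbb EI.$$

Since $\Delta\ge\varepsilon$, the right side of (3) is $\tilde O(\varepsilon T+g(n+d)/\varepsilon)=\tilde O(\varepsilon T)$. Adding the bounds of Steps 2–4 completes the proof. ∎

The two remaining proofs use (E2), and (E1) for the averages that their algorithms compute.

**Proof of Theorem 3(a).** Each user keeps a default item and a lower bound $\psi_i$ on its mean, initially $-1$. A *test* of $(i,h)$ at scale $\Delta$ serves $h$ on successive visits of $i$. It is abandoned if $\bar a+\mathrm{CB}(s)<\psi_i$. Otherwise it ends at $s=\ell_\Delta$ and returns

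$$y=\bar a-\mathrm{CB}(s)\in(u_{i,h}-\Delta,\ u_{i,h}].$$

A user runs its tests one after another, and receives its default item when none is pending. Each round has regret at most $u_{i_t}^*-\psi_{i_t}$, plus $2\,\mathrm{CB}(s)$ during a test. These extra terms total $O(\lambda/\Delta)$ per test.

Run phases $\varepsilon=1,\frac12,\frac14,\dots$, each with two stages.

1. For each power of two $\Delta\in[\varepsilon,1]$, test each pair independently with probability $p_\Delta=\min\{1,gm\lambda\Delta/(\varepsilon n)\}$.
2. While some first-stage result $(i,h,y)$ has $y>\psi_i+\varepsilon$, select such a result with the largest $y$. Test $h$ on all users at scale $\varepsilon$. Each user whose new result exceeds its lower bound adopts $h$ and that result.

After a selection, $\psi_{i'}\ge u_{i',h}-\varepsilon$ for all $i'$. In particular, $\psi_{i'}\ge y-\varepsilon$ throughout the $P(h)$-cluster of $i$. The selected values do not increase, so no user of this cluster is selected again in this phase. The set $Q$ of selected items thus has size at most $gm$.

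Let $\Psi_Q(i)$ be the larger of $\max_{h\in Q}u_{i,h}$ and the value of $\psi_i$ at the start of the phase. At the end of the phase, $\Psi_Q(i)-\varepsilon\le\psi_i\le\Psi_Q(i)$.

Fix an optimal item for each user. If that of user $i$ was tested at scale $\Delta$ in the first stage, the test returned some $y$ with $u_i^*-\Delta<y\le\psi_i+\varepsilon$. Hence $u_i^*-\Psi_Q(i)<2\Delta$.

For a fixed $Q$, the set $\{i:u_i^*-\Psi_Q(i)\ge2\Delta\}$ is determined before the phase. If it has more than $\varepsilon n/\Delta$ members, the probability that none has its optimal item tested at scale $\Delta$ is at most $e^{-gm\lambda}$. There are at most $(d+1)^{gm}$ sets $Q$. With high probability, the selected $Q$ therefore leaves at most $\varepsilon n/\Delta$ such users at every scale. Summing over scales, the average of $u_i^*-\psi_i$ after the phase is $\tilde O(\varepsilon)$.

With high probability, each user has at most $2p_\Delta d+\lambda$ first-stage tests at scale $\Delta$. So the phase lasts $\tilde O(gm(n+d)/\varepsilon^2)$ rounds, and its extra terms total $\tilde O(gm(n+d)/\varepsilon)$. By the guarantee of the previous phase, its expected regret is $\tilde O(gm(n+d)/\varepsilon)$.

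Stop after the first phase with $\varepsilon\le\sqrt{gm(n+d)/T}$, and serve the default items from then on. This last period costs $\tilde O(\varepsilon T)$, and summing over the phases gives the claim. ∎

**Proof of Theorem 3(c).** Until a pair $(i,h)$ has $L$ payoffs, give it the index $\bar a+\mathrm{CB}(s)$ computed from its own $s$ payoffs. It then joins the pool of those users whose first $L$ payoffs on $h$ have an average within $\gamma/2$ of its own, or starts a new pool. From then on, its index is computed from the payoffs that the pool's members have received on $h$ since joining. Always serve the item with the largest index.

By (E1), each pool lies within one cluster, and each cluster has at most one pool. Every index is thus an upper bound on its mean, and $r_t$ is at most twice the width of the chosen index. Summing over at most $nd$ pairs and $md$ pools gives regret at most $4nd\sqrt{\lambda L}+4\sqrt{\lambda mdT}$. ∎

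## 7. Conclusions

The number of item clusters, which barely appears in the regret bound of [12], governs the regret over a long range of horizons. Under (1), a leading term well below $\sqrt{gdT}$ requires an additive term of order $nd/\gamma$. Under the hypotheses of Theorem 1, the whole trade-off between the two terms is determined, up to logarithms and the density loss of Behrend's construction.

Our bounds need not match when $m>g$, when users greatly outnumber items, or when the gap is larger than Theorem 1 allows. Our algorithms know $g$, $m$, $\gamma$ and $T$, use complete item lists, and have not been optimized for running time. We also do not know whether the factor $e^{O(\sqrt{\ln m})}$ can be removed, or whether the exact minimax regret depends on how dense Ruzsa–Szemerédi graphs can be.
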